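# Proportionally unbiased estimators for single-index models with few relevant components

Claude

*Autonomous unpublished manuscript*

**Summary.** With normal predictors, the partial least squares (PLS) estimator of a single-index model is known to be consistent up to a scalar when the number of factors equals the number $M$ of relevant components. We ask for an exact version of this property: an estimator whose mean is a non-zero multiple of the coefficient vector under every such model. We assume $p$ centred normal predictors with unknown covariance, a known $M\ge2$, and an unknown link that is correlated with the index. We construct such an estimator from $2M+1$ observations, whatever the dimension and the collinearity. For $p\ge3M$ we prove that $2M$ observations are too few, even if the link is linear. The threshold persists when a small bias is tolerated. On a class of well-conditioned models, averaging over polynomially many (in $p$) samples of size $2M+1$ gives any fixed relative accuracy. With samples of size $2M$, a sufficiently small fixed error requires superpolynomially many. We also show that PLS with a fixed number $q<p$ of factors never has the exact property, and that at least $p-1$ observations are needed if $M$ may be either 1 or 2.

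*Keywords*: Collinearity; Moment problem; Partial least squares; Single-index models; Unbiased estimation

## 1. Introduction

Brillinger (1983) showed that, with normal predictors, least squares estimates the coefficient vector $\beta$ of a single-index model consistently up to a scalar. Naik and Tsai (2000) proved the same for partial least squares (PLS) with $M$ factors, where $M$ is the number of relevant components of Helland and Almøy (1994). They compared PLS with sliced inverse regression (SIR; Duan and Li, 1991) by averaging each estimator over many samples and examining ratios of the averaged coefficients. This criterion concerns a finite sample property that their theory leaves open, namely whether the *mean* of an estimator is proportional to $\beta$. The same property decides whether estimates from separate batches of data can be averaged without leaving a bias (see Zhang *et al.* (2013) on such averaging).

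Later theory for PLS gives conditions for consistency and error bounds (Chun and Keleş, 2010; Cook and Forzani, 2019; Finocchio and Krivobokova, 2023; Castelli *et al.*, 2024). The closest work on exact means is by Dereziński and Mahoney (2019), who removed the bias of matrix inversion with determinantal weights, and Kong and Valiant (2018), who estimated Krylov moments by $U$-statistics. Applied directly to our problem, these ideas need $p$ and $M^2+2M$ observations respectively. The question of the smallest sample that permits unbiased estimation goes back to Halmos (1946). It is unusual here because the scalar may be any non-vanishing function of the model, so a lower bound must exclude all such functions at once.

We show that the smallest sample size is $2M+1$ for centred normal predictors when $M\ge2$ is known and $p\ge3M$. Doss and Sethuraman (1989) showed that, where no unbiased estimator exists, driving the bias to zero makes the variance diverge. For $n\le 2M$ we prove that even a small fixed bias costs a relative variance that is superpolynomial in $p$. We know of no earlier lower bound of either kind for this model.

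Section 2 defines the problem and constructs the estimator. Section 3 contains the lower bounds, and Section 4 discusses their scope.

## 2. Model structure, proportional unbiasedness and a determinantal estimator

### 2.1. Single-index model

We observe independent pairs satisfying

$$y_i=g(x_i'\beta)+\epsilon_i\qquad(i=1,\ldots,n),$$

where $x_i\sim N_p(0,\Sigma)$ is independent of $\epsilon_i\sim N(0,\sigma^2)$. The link $g$, which absorbs any intercept, is unknown, as are $\Sigma>0$ and $\sigma>0$. Write $X=(x_1,\ldots,x_n)'$, $Y=(y_1,\ldots,y_n)'$ and $U=x'\beta$, and let $|\cdot|$ be the Euclidean norm.

*Assumption 1.* $E|g(U)|<\infty$, $E|Ug(U)|<\infty$ and $k=\operatorname{cov}\{g(U),U\}/\operatorname{var}(U)\ne0$.

*Condition 1.* $\beta=\sum_{j=1}^M\beta_jv_j$, where every $\beta_j\neq0$ and the $v_j$ are unit eigenvectors of $\Sigma$ with distinct eigenvalues $\lambda_j$.

Since $\operatorname{cov}(x,y)=k\Sigma\beta$, this is the condition used by Naik and Tsai (2000). For given $p$ and $M$ we use three classes:

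- $\mathcal P_M$ contains all models satisfying assumption 1 and condition 1.
- $\mathcal L_M$ contains the models in $\mathcal P_M$ with $g(u)=u$.
- $\mathcal P_M(B)$ contains the models in $\mathcal P_M$ for which $|k|$, the $|\beta_j|$ and all eigenvalues of $\Sigma$ lie in $[1/B,B]$, the $\lambda_j$ differ by at least $1/B$, and $E(y^4)\le B$.

### 2.2. Proportional unbiasedness

We call $T=T(X,Y)$ *proportionally unbiased* on a class if, under every model in the class, $E|T|<\infty$ and $E(T)=c\beta$ for some $c\ne0$. The scalar $c$ may depend on the model. The average $\bar T_N$ of $T$ over $N$ independent samples of size $n$ is then consistent up to a scalar as $N\to\infty$.

Three benchmarks are useful.

First, suppose that $T$ has a finite mean and that $T(XA,Y)=A^{-1}T(X,Y)$ for all non-singular $A$. The choice $A=2\beta\beta'\Sigma/(\beta'\Sigma\beta)-I$ preserves the law of the data, so $E(T)$ is parallel to $\beta$. This covers least squares, and SIR with an equivariant choice of scale and sign. Both need an invertible sample covariance matrix.

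Second, the determinantally weighted estimator $\operatorname{adj}(X'X)X'Y$ has mean $p!\det(\Sigma)k\beta$ when $n=p$.

Third, the PLS estimator with $q$ factors is

$$\hat\beta_{\rm PLS}=\hat R(\hat R'S_{xx}\hat R)^{-1}\hat R's_{xy},\qquad \hat R=(s_{xy},S_{xx}s_{xy},\ldots,S_{xx}^{q-1}s_{xy}),$$

where $S_{xx}$ and $s_{xy}$ are the usual sample covariances. Take $q=M$ and replace the inverse by the adjugate. The population version is then a polynomial of degree $M^2+2M$ in the covariances, so it has an unbiased estimator based on that many observations.

### 2.3. An estimator based on $2M+1$ observations

Number the observations $0,\ldots,2M$. For $\theta=(\theta_1,\ldots,\theta_M)$ and $\theta_0=0$, put

$$z_a=y_ax_a\exp(-\theta_a|x_a|^2/2)\quad(0\le a\le M),$$

$$w_a=y_{M+a}x_{M+a}\exp(-\theta_a|x_{M+a}|^2/2)\quad(1\le a\le M).$$

Define a vector $T_\theta$ by expanding the following determinant along its last row:

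$$T_\theta=\det\begin{pmatrix}w_1'z_0&w_1'z_1&\cdots&w_1'z_M\\ \vdots&\vdots&&\vdots\\ w_M'z_0&w_M'z_1&\cdots&w_M'z_M\\ 0&\theta_1z_1&\cdots&\theta_Mz_M\end{pmatrix}.\tag{1}$$

*Proposition 1.* Let $T$ be the average of $T_\theta$ over $\theta\in[0,1/p]^M$. Under every model in $\mathcal P_M$, $E(T)=c\beta$ with $ck>0$. On $\mathcal P_M(B)$,

$$E|\bar T_N-c\beta|^2\le C\,p^{2M(M+1)}N^{-1}|c\beta|^2,\tag{2}$$

where $C$ depends only on $M$ and $B$.

*Proof.* Assumption 1 gives $E(|y||x|)<\infty$. Weighting by $\exp(-t|x|^2/2)$ changes the law of $x$ to a multiple of $N\{0,(\Sigma^{-1}+tI)^{-1}\}$ and leaves the law of $y$ given $x$ unchanged. Under the new law $E(x\mid U)$ is still linear in $U$. Hence, for $t\ge0$,

$$E\{yx\exp(-t|x|^2/2)\}=b(t)u(t),\qquad u(t)=(\Sigma^{-1}+tI)^{-1}\beta,\tag{3}$$

where $b$ is a continuous scalar function with $b(0)=k$.

Let $\theta_1,\ldots,\theta_M$ be positive and distinct, and write $u_a=u(\theta_a)$. By Cauchy's determinant formula, the Gram determinant of $u_1,\ldots,u_M$ is

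$$\Gamma(\theta)=\frac{\prod_j\beta_j^2\prod_{i<j}(\lambda_i^{-1}-\lambda_j^{-1})^2(\theta_i-\theta_j)^2}{\prod_{j,a=1}^M(\lambda_j^{-1}+\theta_a)^2}>0.$$

These vectors therefore form a basis of the span of the $v_j$, which contains $u_0$.

Let $\alpha_0,\ldots,\alpha_M$ be the cofactors of the last row in (1) when both $z_a$ and $w_a$ are replaced by $u_a$. The vector $\sum\alpha_au_a$ is orthogonal to $u_1,\ldots,u_M$, so it is zero. Since $\theta_au_a=\beta-\Sigma^{-1}u_a$, we obtain

$$\sum\alpha_a\theta_au_a=\Big(\sum\alpha_a\Big)\beta.$$

The relation $\sum\alpha_au_a=0$ also says that $\sum\alpha_a/(t+\theta_a)$ vanishes at each $t=1/\lambda_j$. Thus

$$\sum_{a=0}^M\frac{\alpha_a}{t+\theta_a}=\Big(\sum_{a=0}^M\alpha_a\Big)\frac{\prod_j(t-1/\lambda_j)}{\prod_{a=0}^M(t+\theta_a)}.$$

Comparing residues at 0 and using $\alpha_0=(-1)^M\Gamma$ gives $\sum\alpha_a=\Gamma\prod_{j=1}^M\lambda_j\theta_j$. Expression (1) is linear in each of $2M+1$ independent vectors, so

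$$E(T_\theta)=k\,\Gamma(\theta)\prod_{j=1}^M\{\lambda_j\theta_jb(\theta_j)^2\}\;\beta.\tag{4}$$

The factor multiplying $k\beta$ is non-negative, and it is positive for almost all small $\theta$. Also $|T_\theta|\le (M+1)!\,p^{-1}\prod_i|y_i||x_i|$, so we may integrate (4) over $\theta$. This proves the first assertion.

On $\mathcal P_M(B)$ the same bound gives $E|T|^2\le Cp^{2M-1}$. Hölder's inequality, applied to the inner product of (3) with a unit vector, gives $|b(t)u(t)-k\Sigma\beta|\le Cpt$. Hence $|b(t)|\ge1/C$ for $t\le1/(Cp)$. Integrating (4) over this smaller cube yields $|c|\ge p^{-M^2}/C$, and (2) follows. ∎

For $M=1$ the single observation $y_1x_1$ is already proportionally unbiased. We now turn to lower bounds for $M\ge2$.

## 3. Lower bounds

All models in this section have $g(u)=u$, so the bounds apply also to any larger class of links. We repeatedly use the completeness of the matrix of sums of squares and products of a centred normal sample with unrestricted covariance. This holds for every sample size, because the family is exponential with an open parameter set.

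### 3.1. Reduction to a Laplace transform

In $\mathcal L_M$ the covariance matrix of $(x,y)$ can exceed any multiple of the identity: take $\Sigma$ and $\sigma$ large and then $\beta$ small. Therefore, if $T$ is integrable throughout $\mathcal L_M$,

$$\int|T|\exp\{-\eta(\operatorname{tr}XX'+|Y|^2)\}\,dX\,dY<\infty\quad\text{for all }\eta>0,\tag{5}$$

and $E(T)$ is analytic in $(\Sigma,\beta,\sigma)$ on the whole linear model.

Call $T$ *equivariant* if $T(XO,Y)=O'T(X,Y)$ for all orthogonal $O$. The Haar average $\int OT(XO,Y)\,dO$ is equivariant. When $n<p$, an equivariant $T$ is fixed by every $O$ with $XO=X$, so it lies in the row space of $X$. Its coefficients are invariant, and hence

$$T=X'h(G,Y),\qquad G=XX'.$$

Put $d=p-M$, $\Sigma=\operatorname{diag}(\lambda_1,\ldots,\lambda_M,\tau_1,\ldots,\tau_d)$ and $\beta=(\beta_1,\ldots,\beta_M,0,\ldots,0)'$. Let $X_j$ be the $j$th column of $X$, and define

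$$H_j=E(T_j)/\beta_j=E\{X_j'h(G,Y)\}/\beta_j\qquad(j=1,2).$$

These functions are symmetric in $\tau$, and proportional unbiasedness requires $H_1=H_2\ne0$.

For a symmetric $n\times n$ matrix $\Theta\ge0$, write

$$\chi(t)=\det(I+t\Theta)=\sum_{l=0}^ne_lt^l,\qquad R_j=(I+\lambda_j\Theta)^{-1},\qquad a_j=\lambda_j\beta_j^2,$$

and put $e=(e_1,\ldots,e_n)$. The columns of $X$ are independent, so normal integration gives, for $\xi\in\mathbb R^n$,

$$\begin{aligned}\hat H_j&:=\beta_j^{-1}E\{X_j\exp(-\tfrac12\operatorname{tr}\Theta G+\xi'Y)\}\\&=\prod_{i=1}^d\chi(\tau_i)^{-1/2}\prod_{i=1}^M\chi(\lambda_i)^{-1/2}\;\lambda_jR_j\xi\,\exp\Big\{\tfrac12\xi'\Big(\sigma^2I+\sum_ia_iR_i\Big)\xi\Big\}.\end{aligned}\tag{6}$$

The matrix in the exponent has the power series $\sum_l(-1)^l\mu_l\Theta^l$, where

$$\mu_0=\sigma^2+\sum_ia_i,\qquad\mu_l=\sum_ia_i\lambda_i^l\quad(l\ge1).\tag{7}$$

By the Cayley–Hamilton theorem,

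$$\chi(\lambda_j)R_j=\sum_{l<n}(-\lambda_j\Theta)^l\sum_{i<n-l}e_i\lambda_j^i.\tag{8}$$

The idea behind the next two proofs is that the unknown $\tau$ masks every function of $e$. By (8), only $\mu_0,\ldots,\mu_{n-1}$ then remain usable. For $n\le2M$ these cannot determine the $2M+1$ parameters $(\sigma^2,a,\lambda)$.

### 3.2. Exact unbiasedness

*Proposition 2.* If $M\ge2$ and $n\le\min(2M,p-M)$, no estimator is proportionally unbiased on $\mathcal L_M$. Consequently, for $M\ge2$ and $p\ge3M$, a proportionally unbiased estimator on $\mathcal P_M$ exists if and only if $n\ge2M+1$.

*Proof.* Suppose that $T$ is such an estimator. Because $M<p$, each model is fixed by a reflection, so its orbit under the orthogonal group is connected. The continuous non-zero function $c$ has constant sign on the orbit. Haar averaging therefore preserves proportional unbiasedness, and we may take $T=X'h(G,Y)$.

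*Step 1: test functions.* Let $\mathcal S$ consist of the smooth functions $f$ on symmetric $n\times n$ matrices such that, for some $\eta>0$, $f$ vanishes outside $\{G\ge\eta I\}$ and $f$ and each of its derivatives are $O\{\exp(-\eta\operatorname{tr}G)\}$. Let $\mathcal S_0$ contain those that depend only on the eigenvalues of $G$. Write $\hat f(\Theta)=\int f(G)\exp(-\frac12\operatorname{tr}\Theta G)\,dG$.

Multiplying $\hat f$ by a polynomial in $\Theta$ corresponds to differentiating $f$. Multiplying it by $\chi(\lambda)^{-1/2}$, with $\lambda>0$, corresponds to convolution with the law of $\lambda zz'$, where $z\sim N_n(0,I)$. Both operations preserve $\mathcal S$. In particular, the transforms of $\mathcal S_0$ are closed under multiplication by each $e_l$ and by every integer power of $\chi(\lambda)^{1/2}$.

Fix $\sigma$ and let $\phi_\sigma$ be the $N_n(0,\sigma^2I)$ density. For finite sums with $f_\alpha\in\mathcal S^n$, define

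$$\Lambda\Big(\sum_\alpha\hat f_\alpha\xi^\alpha\Big)=\sum_\alpha\int h(G,Y)'f_\alpha(G)\,(-\partial_Y)^\alpha\phi_\sigma(Y)\,dG\,dY.$$

These integrals converge by (5). Indeed, $|T|^2\ge\eta|h|^2$ on $\{G\ge\eta I\}$, and the image of $dX$ is a multiple of $\det(G)^{(p-n-1)/2}dG$.

Let $\mathcal N$ be the space of $\mathbb R^n$-valued polynomials $P(\Theta,\xi)$ such that $\Lambda(\hat\rho P)=0$ for all $\rho\in\mathcal S_0$. It is closed under multiplication by each $e_l$.

*Step 2: the constraint.* Let $X_\perp$ contain the last $d$ columns of $X$, so that $G=\sum_{i\le M}X_iX_i'+A$ with $A=X_\perp X_\perp'$. The variable $\beta_2T_1-\beta_1T_2$ has mean zero whatever the covariance of the rows of $X_\perp$. By completeness, its conditional mean given $X_\perp'X_\perp$ is zero.

Take that covariance to be $I$. Since $d\ge n$, the matrix $A$ has a positive Wishart density. This density depends only on the eigenvalues of $A$, which are functions of $X_\perp'X_\perp$. It follows that, for $\rho\in\mathcal S_0$, the quantities

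$$F_j^\rho=\int\rho(A)\,E\Big\{X_j'h\Big(\sum_{i\le M}X_iX_i'+A,\;Y\Big)\Big\}\,dA$$

satisfy $\beta_2F_1^\rho=\beta_1F_2^\rho$.

Let the error variance be $\sigma^2+s$. By the integrability in step 1, $F_j^\rho$ is analytic in $(\beta,s)\in\mathbb R^M\times(-\sigma^2,\infty)$. The Taylor series at 0 of the conditional density of $Y$ is that of $\exp(\xi'X\beta+s|\xi|^2/2)$, with $\xi$ replaced by $-\partial_Y$ acting on $\phi_\sigma$. The calculation in (6) therefore shows that $F_j^\rho$ has Taylor series

$$\beta_j\sum_{r\ge0}\frac1{2^rr!}\Lambda\Big\{\hat\rho\prod_i\chi(\lambda_i)^{-1/2}\lambda_jR_j\xi\,Q^r\Big\},\qquad Q=\xi'\Big(sI+\sum_ia_iR_i\Big)\xi.\tag{9}$$

The $r$th summand is homogeneous of degree $r$ in $(a,s)$, so it is the same for $j=1$ and $j=2$.

Replace $\hat\rho$ by $\hat\rho\prod_i\chi(\lambda_i)^{r+3/2}$. We find that

$$\prod_i\chi(\lambda_i)^{r+1}(\lambda_1R_1-\lambda_2R_2)\xi\,Q^r\in\mathcal N$$

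for an open set of $(\lambda,a,s)$. By (8) this expression is a polynomial in $(\lambda,a,s)$, so its coefficients lie in $\mathcal N$. The power series of $\prod_i\chi(\lambda_i)^{-r-1}$ has coefficients that are polynomials in $e$. Hence all power series coefficients of $(\lambda_1R_1-\lambda_2R_2)\xi Q^r$ lie in $\mathcal N$.

For $J=(j_1,\ldots,j_r)$, define

$$W_{j,J}=\Theta^j\xi\prod_{l=1}^r\xi'\Theta^{j_l}\xi,\qquad\mu_J=\prod_{l=1}^r\mu_{j_l},\qquad |J|=\sum_lj_l,$$

with $s$ in place of $\sigma^2$ in $\mu_0$. Collecting the terms of degree $\nu+1$ in $\lambda$ gives

$$\sum_{j+|J|=\nu}(\lambda_1^{j+1}-\lambda_2^{j+1})\,\mu_JW_{j,J}\in\mathcal N\quad\text{for all }(\lambda,a,s).\tag{10}$$

*Step 3: every $W_{j,J}$ lies in $\mathcal N$.* Fix $r$ and use induction on $\nu=j+|J|$. If one of the exponents is at least $n$, the Cayley–Hamilton theorem expresses $W_{j,J}$ through terms of lower degree multiplied by the $e_l$. Such a term lies in $\mathcal N$ by induction.

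For the other terms, fix $\rho\in\mathcal S_0$ and put $f_j(\mu)=\sum_J\Lambda(\hat\rho W_{j,J})\mu_J$ for $j<n$. The sum is over $J$ with entries below $n$ and $|J|=\nu-j$. Then (10) gives

$$\sum_{j<n}f_j(\mu_0,\ldots,\mu_{n-1})(\lambda_1^{j+1}-\lambda_2^{j+1})=0.$$

Suppose that some $f_j$ is a non-zero polynomial, and take the largest such $j$. Set $\lambda_1=1/t$ and $a_1=bt^{2M-1}$, multiply by $t^{j+1}$ and let $t\to0$. Since $n\le2M$, we find that $f_j$ vanishes at all points of the form

$$\mu_l=s\,1_{\{l=0\}}+\sum_{i=2}^Ma_i\lambda_i^l+b\,1_{\{l=2M-1\}}\qquad(0\le l\le2M-1).$$

These points contain an open subset of $\mathbb R^{2M}$. The first and last co-ordinates are free. The others have a non-singular Jacobian in $(a_i,\lambda_i)_{i\ge2}$ at positive $a_i$ and distinct positive $\lambda_i$, because a non-zero polynomial of degree at most $2M-2$ cannot have a zero at 0 and $M-1$ further double zeros.

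Thus every $f_j$ is zero. As $W_{j,J}$ is symmetric in the entries of $J$, each $\Lambda(\hat\rho W_{j,J})$ is zero, which completes the induction.

*Step 4: conclusion.* By (8) and step 3, $\prod_i\chi(\lambda_i)^{r+1}R_1\xi Q^r\in\mathcal N$. Testing against $\hat\rho\prod_i\chi(\lambda_i)^{-r-3/2}$ shows that every term of (9) vanishes for $j=1$. So $F_1^\rho=0$ for all $\rho\in\mathcal S_0$.

Finally, let $\rho$ be the Wishart density multiplied by smooth invariant cut-offs that have compact support in $\{A>0\}$ and increase to 1. Dominated convergence gives $E(T_1)=0$, contradicting $c\ne0$. The second assertion now follows from proposition 1. ∎

### 3.3. Approximate unbiasedness

The next result should be compared with (2). It shows that the loss of one observation from each sample cannot be repaired by polynomially many more samples.

*Proposition 3.* Let $M\ge2$ and $n\le2M$. There are positive constants $B$, $\gamma$ and $p_0$, depending only on $M$, with the following property. Suppose that $p\ge p_0$ and that, for every model in $\mathcal L_M\cap\mathcal P_M(B)$, there is a $c>0$ with

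$$E|\bar T_N-c\beta|^2\le\gamma^2|c\beta|^2.$$

Then $N\ge\exp\{p^{1/(24M+13)}\}$.

We use three classical facts about a real polynomial of degree at most $K$.

- If it is bounded by 1 on $[-1,1]$, its derivative is bounded there by $K^2$ (Markov's inequality).
- Under the same hypothesis, it is bounded by 3 for $|t|\le1+K^{-2}$ (comparison with the Chebyshev polynomial).
- If it is bounded by 1 on the Euclidean unit ball in any dimension, its gradient has norm at most $K^2$ there (Kellogg, 1928).

*Proof.* An estimator may ignore observations, so take $n=2M$. Constants $C$ depend only on $M$.

*Step 1: normalization.* Redefine $c$ as $\beta'E(T)/|\beta|^2$. For $\gamma\le1/2$ the hypothesis gives $c>0$ and

$$|E(T)-c\beta|\le2\gamma c|\beta|,\qquad(E|T|^2)^{1/2}\le4N^{1/2}c|\beta|.\tag{11}$$

Square integrability makes $c$ continuous, and hence bounded on each orthogonal orbit. By Minkowski's inequality, Haar averaging preserves (11). We may therefore assume that $T$ is equivariant.

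Near the point $\lambda_j=j$, $\beta_j=1$, $\sigma=1$, use $\psi=(\mu_0,\ldots,\mu_{2M-1},\lambda_1)$ as co-ordinates for $(\sigma^2,a,\lambda)$, with $\mu$ as in (7). The Jacobian is non-singular, because a non-zero polynomial of degree at most $2M-1$ cannot vanish at 0 and $\lambda_1$ and doubly at $\lambda_2,\ldots,\lambda_M$. Likewise $(\mu,\lambda_2)$ are co-ordinates. Write $\partial_j$ for differentiation in $\lambda_j$ with $\mu$ fixed.

Let $\psi^0$ be the chosen point and let $\tau_i^0=1+i/d$. For a small constant $\delta$, let $\mathcal D$ be the product of two sets: the closed cube with centre $\psi^0$ and half-diagonal $\delta$, and the closed Euclidean ball with centre $\tau^0$ and radius $\delta$. Choose $B$ so that $\mathcal P_M(B)$ contains all the linear models with $\psi$ in the cube and $\tau\in[1/2,5/2]^d$.

Rescale $T$ so that $\max_{\mathcal D}H_1=1$, attained at $(\psi^*,\tau^*)$. For small $\gamma$, (11) gives

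$$c\le2,\qquad0<H_j\le3,\qquad|H_1-H_2|\le C\gamma\quad\text{on }\mathcal D.\tag{12}$$

*Step 2: polynomial approximation.* Consider complex $(\psi,\tau)$ within distance $8\delta$ of $(\psi^0,\tau^0)$. The likelihood ratio with respect to the central model has $L^2$-norm at most $C$. To see this, note that the factor for $(X_1,\ldots,X_M,Y)$ has fixed dimension. Each entry of $X_\perp$ contributes $1+O(|\tau_i-\tau_i^0|^2)$ to the squared norm, since its density integrates to 1 also for complex $\tau_i$.

By (11), $H_j$ is thus holomorphic and bounded by $CN^{1/2}$ on this complex ball. Apply Cauchy's estimates on lines through the centre, and then in $\psi$. The Taylor polynomial of degree $K=\lceil C\log(Np)\rceil$ approximates $H_j$, and its $\psi$-derivatives of order at most $n$, to within $1/p$ on the ball of radius $3\delta$.

This polynomial is bounded by 4 on $\mathcal D$. Markov's inequality in $\psi$, followed by the other two facts in $\tau$, gives

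$$|\partial_\psi^\alpha H_j(\psi,\tau)-\partial_\psi^\alpha H_j(\psi,\tau^*)|\le CK^{2n+2}|\tau-\tau^*|+2/p\tag{13}$$

for $\psi$ in the cube, $|\alpha|\le n$ and $|\tau-\tau^*|\le\delta K^{-2}$.

Put $\Delta=K^{2n+2}d^{-1/6}$. We shall obtain a contradiction if both $\gamma$ and $\Delta$ are below a small constant.

*Step 3: a few irrelevant eigenvalues have little effect.* Suppose that a subinterval of $[1,2]$ of length $w$ contains no entry of $\tau^*$. Each entry of $\tau^0$ in its middle half has then moved by at least $w/4$. Hence $(wd/2-1)w^2/16\le\delta^2$, and $w\le Cd^{-1/3}$.

Now reset one entry of $\tau^*$ lying in $[1,2]$ to another value in $[1,2]$. Up to a permutation, the same result is obtained by moving that entry, and each intervening entry, to the next position towards the new value. These moves have size at most $Cd^{-1/3}$ and sum at most 1, so their Euclidean norm is at most $Cd^{-1/6}$. The largest gap at most doubles, so the argument can be repeated.

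By symmetry and (13), a bounded number of resets changes each $\partial_\psi^\alpha H_j$, $|\alpha|\le n$, by at most $C\Delta$.

*Step 4: a differential equation.* By (8),

$$\sigma^2I+\sum_ia_iR_i=\sum_{l<n}(-1)^lm_l(\psi,e)\Theta^l,$$

where $m_l$ is rational in $e$ and $m_l(\psi,0)=\mu_l$. For small $e$, let $Z$ denote differentiation in $\lambda_j$ with $m_0,\ldots,m_{n-1}$ fixed. By Cramer's rule, $Z$ is a vector field in $\psi$ whose coefficients are rational in $e$ and regular at $e=0$. At $e=0$ it equals $\partial_j$.

The exponential in (6) is constant along $Z$, and (8) has degree below $n$ in $\lambda_j$. Therefore

$$Z^n\Big\{\lambda_j^{-1}\chi(\lambda_j)\prod_i\chi(\lambda_i)^{1/2}\,\hat H_j\Big\}=0.$$

Expand this equation, divide by $\prod_i\chi(\lambda_i)^{1/2}$, and multiply by a common denominator normalized to be 1 at $e=0$. For every $\tau$ we obtain

$$\sum_{|\alpha|\le n}r_\alpha(\psi,e)\,\partial_\psi^\alpha\hat H_j=0,\qquad\text{where}\quad\sum_\alpha r_\alpha(\psi,0)\,\partial_\psi^\alpha f=\partial_j^n(f/\lambda_j).\tag{14}$$

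Here $r_\alpha$ is a polynomial in $e$ of degree at most $\ell=\ell(M)$, with coefficients bounded on the cube. The equation extends to all $\Theta\ge0$ by analyticity.

Choose distinct $\kappa_0,\ldots,\kappa_n\in[1,2]$. Each of $1,e_1,\ldots,e_n$ is a linear combination of $\chi(\kappa_0),\ldots,\chi(\kappa_n)$. Thus $r_\alpha/\chi(\kappa_0)^\ell$ is a polynomial of degree at most $\ell$ in the ratios $\chi(\kappa_i)/\chi(\kappa_0)$. Its coefficients $r_{\alpha\nu}(\psi)$ sum to $r_\alpha(\psi,0)$, as is seen by setting $\Theta=0$.

For large $p$, we can reset a bounded number of entries of $\tau^*$ so that each $\kappa_i$ occurs at least $2\ell$ times. By (6), multiplication by $\chi(\kappa_i)/\chi(\kappa_0)$ resets two entries from $\kappa_i$ to $\kappa_0$. Equation (14) therefore becomes

$$\sum_{\alpha,\nu}r_{\alpha\nu}(\psi)\,\partial_\psi^\alpha\hat H_j(\psi,\tau^\nu)=0,$$

where each $\tau^\nu$ differs from $\tau^*$ by a bounded number of resets.

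By uniqueness of Laplace transforms, the corresponding vector measure in $(G,Y)$ is zero. Integrating $h$ against it gives the same equation with $H_j$ in place of $\hat H_j$. Here we first truncate $h$ and then use the square integrability of $T_j$ to pass to the limit. Step 3 now yields

$$|\partial_j^n\{H_j(\psi,\tau^*)/\lambda_j\}|\le C\Delta\qquad(j=1,2).$$

Consider the segment of the cube through $\psi^*$ on which $\mu$ is fixed. By Taylor's theorem and (12), there are polynomials $f_1,f_2$ of degree at most $n$, vanishing at 0, such that on this segment

$$\sup|f_1(\lambda_1)|\ge1-C\Delta,\qquad\sup|f_1(\lambda_1)-f_2(\lambda_2)|\le C(\gamma+\Delta).\tag{15}$$

*Step 5: linear independence.* We show that the $2n$ functions $\lambda_1^l,\lambda_2^l$ $(1\le l\le n)$ are linearly independent on every segment with fixed $\mu$. We use the classical description of measures with given moments by quasi-orthogonal polynomials (Akhiezer, 1965).

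Along the segment, the measure with masses $a_i\lambda_i$ at $\lambda_i$ has fixed moments of orders $0,\ldots,2M-2$. Let $\pi(t)=\prod_i(t-\lambda_i)$, and mark values at one reference point by a tilde. The difference $\pi-\tilde\pi$ has degree at most $M-1$. Under the reference measure it is orthogonal to all polynomials of degree at most $M-2$. Such polynomials form a one-dimensional space, and Lagrange interpolation gives

$$\pi(t)=\tilde\pi(t)\Big\{1-w\sum_i\frac{b_i}{t-\tilde\lambda_i}\Big\},\qquad b_i^{-1}=\tilde a_i\tilde\lambda_i\prod_{l\ne i}(\tilde\lambda_i-\tilde\lambda_l)^2>0.$$

Along the segment, $w$ ranges over a non-degenerate interval.

For every real $w$ this polynomial has $M$ simple real roots, which are non-constant analytic functions of $w$. As $w\to-\infty$, the smallest root $\lambda_1$ tends to $-\infty$, while the next root $\lambda_2$ stays in $(\tilde\lambda_1,\tilde\lambda_2)$. An identity $f_1(\lambda_1)=f_2(\lambda_2)$ on the segment extends to all $w$ and so forces $f_1$ to be constant. Hence $f_1=0$, and then $f_2=0$.

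By compactness in $\mu$, it follows that $\sup|f_1(\lambda_1)|\le C\sup|f_1(\lambda_1)-f_2(\lambda_2)|$ on each segment. This contradicts (15) when $\gamma$ and $\Delta$ are both small.

With $\gamma$ fixed accordingly, we must have $\Delta\ge1/C$. This means that $\log(Np)\ge d^{1/(24M+12)}/C$, which gives the result for large $p$. ∎

### 3.4. Unknown number of components, and the PLS estimator

The last proposition shows that knowledge of $M$ is essential, and that PLS cannot take the place of the estimator in proposition 1.

*Proposition 4.* In (a) and (b), suppose that $E(T)$ exists and is a multiple of $\beta$, possibly zero, throughout $\mathcal L_M$.

(a) If $n<M$, then $E(T)=0$ on $\mathcal L_M$.

(b) If $1\le M_0<M$ and $n<p-M_0$, then $E(T)=0$ on $\mathcal L_{M_0}$. In particular, proportional unbiasedness on $\mathcal L_1\cup\mathcal L_2$ requires $n\ge p-1$.

(c) If $M\ge2$ and $1\le q<\min(n,p)$, then PLS with $q$ factors is not proportionally unbiased on $\mathcal L_M$.

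*Proof.* By (5) and continuity, $E(T)$ is parallel to $\beta$ in every linear model with at most $M$ relevant components.

Fix a model as in (a) or (b). Let $L$ be the span of its relevant eigenvectors in (a), and the orthogonal complement of that span in (b). In both cases $\dim L>n$. Let the block of $\Sigma$ on $L$ vary freely.

If $v\in L$ is an eigenvector of this block, then $\beta+tv$ has at most $M$ relevant components. Let $\Pi$ be the projection onto the orthogonal complement of $\beta$, and put $\epsilon=Y-X\beta$. Differentiating the mean at $t=0$ gives

$$\Pi\,E(T\epsilon'X)\,v=\sigma^2|\beta|^{-2}E(\beta'T)\,\Pi v.$$

By linearity this holds for all $v\in L$. By completeness it also holds conditionally on the block $S_L$ of $X'X$. Choose a non-zero $v\in L$ in the kernel of $S_L$. Then $Xv=0$, and $\Pi v\ne0$ because $X\beta\ne0$ almost surely. Hence $E(\beta'T\mid S_L)=0$, which proves (a) and (b).

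For (c), an orthogonal transformation of the rows replaces the centred data by $n-1$ uncentred observations, which we again call $(X,Y)$. Suppose that $T=\hat\beta_{\rm PLS}$ is proportionally unbiased.

At $\beta=0$ the Jacobian of the mean is $E(TY'X)/\sigma^2$. It maps each eigenvector of $\Sigma$, and each sum of two, to a multiple of itself. It is therefore a scalar matrix for every $\Sigma$. By completeness, $E(TY'X\mid X'X)$ is almost surely a scalar matrix.

Let $D$ be the diagonal matrix of the non-zero eigenvalues of $X'X$, in decreasing order. Let $z\sim N(0,\sigma^2I)$ contain the co-ordinates of $Y$ along the left singular vectors of $X$. The co-ordinates $\hat z$ of the fitted values are the projection of $z$ onto the span of $Dz,\ldots,D^qz$. Thus $TY'X$ has trace $|\hat z|^2>0$.

If $X$ has rank below $p$, the conditional mean is a singular scalar matrix with positive trace, which is impossible. Otherwise the diagonal entries of $TY'X$ in the eigenbasis of $X'X$ are $\hat z_jz_j$. It follows that

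$$E(\hat z_pz_p\mid D)=p^{-1}E(|\hat z|^2\mid D)$$

for almost all $D$. Let the last entry of $D$ tend to 0 through such values, with the others fixed and distinct. Since $q<p$, the vectors $Dz,\ldots,D^qz$ remain independent in the limit almost surely, and $\hat z_p\to0$. By dominated convergence the left-hand side tends to 0, whereas the right-hand side has a positive limit. ∎

## 4. Conclusions

For centred normal predictors with a known number $M\ge2$ of relevant components, consistency up to a scalar can be strengthened to an exact statement about the mean, although not by PLS with a fixed number $q<p$ of factors. When $p\ge3M$ this takes exactly $2M+1$ observations, whether the link is linear or unknown. The estimator in proposition 1 serves to locate the threshold, and we do not recommend it for a single sample.

The requirement that $c\ne0$ under *every* model matters. If $\theta$ is fixed and the $w_a$ in (1) are replaced by constant vectors, the same calculation gives a mean parallel to $\beta$ from $M+1$ observations. The scalar then contains the factor $\det(w_a'u_l)_{a,l=1}^M$, which vanishes for some orientations of the relevant eigenvectors when $p>M$.

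Three questions remain open.

- For $M<p<3M$ our bounds do not always meet. They place the threshold between $\max\{M,\,p-M+1\}$ and $\min(p,2M+1)$.
- If the mean of $x$ is unknown, the lower bounds still apply. Equation (3) holds for differences of pairs of observations divided by $\sqrt2$, so for $p\ge3M$ the threshold lies between $2M+1$ and $4M+2$.
- We have not determined the best exponents of $p$ in propositions 1 and 3.
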